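# The Worst-Case Price of Divergence-Based Exploration in Gaussian Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A known model of latent patient types can shorten the search for a best treatment. Mwai, Carlsson and Johansson (2023) proposed two algorithms for this task. The faster one in their experiments, the Divergence Explorer, plays the arm with the largest posterior-weighted KL divergence, and came with no stopping-time guarantee. We determine its worst case and how far another divergence could improve it. We assume $M$ latent states with distinct best arms and Gaussian rewards of equal variance, and work in the high-certainty limit. Among problems whose optimal information rate is at most one nat per trial, the Divergence Explorer is slower than optimal by a worst-case factor $(1+o(1))\sqrt M$. A single such problem forces a factor $\Omega(\sqrt M/\log M)$ on every choice of divergence, and also on greedy information gain and the Box–Hill rule. If the rate is unrestricted, the best worst-case factor over all monotone divergences is exactly $M-1$, and KL attains it. We also quantify the benefit of tempering the posterior.

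## 1 Introduction

Every treatment tried before the right one is found has a cost for the patient. If patients fall into finitely many types with known response distributions, the search is a latent bandit problem. An algorithm tries treatments until it can name the best one with confidence $1-\delta$.

Mwai et al. (2023) give two algorithms for this problem. The LLPT Explorer tracks the solution of a linear program. The Divergence Explorer draws a state from the posterior and plays the arm that best separates it from the others, as measured by posterior-weighted KL divergence. Their upper bound covers only the first algorithm. The second was faster in their simulations, where its stopping time approached the lower bound as $\delta\to0$.

This leaves two questions. How much slower than optimal can the Divergence Explorer be? If it can be much slower, is the choice of divergence to blame? KL is a natural suspect, since it gives unbounded credit for evidence against a state that is already unlikely. A bounded divergence, such as the Hellinger distance, might seem safer.

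We show that the loss can be polynomial in the number of states and that no divergence removes it. In our main example, every pair of reward distributions of an arm is either identical or at one common distance. All divergences therefore make the same choices.

**Main contributions.** We assume Gaussian rewards of equal variance and distinct best arms, and let $\delta\to0$. Let $M$ be the number of states and $C$ a bound on the optimal information rate. We allow the posterior weights to be raised to a power $\beta\in(0,1]$ that does not depend on $\delta$. The original algorithm has $\beta=1$.

**1)** For large $M$, $C\le1$ and $\beta MC\ge\log^5M$, one instance makes every divergence lose a factor $\Omega(\sqrt{\beta MC}/\log M)$ (Section 3).

**2)** KL never loses more than $O(\log M+\sqrt{\beta MC})$. For fixed $\beta$ and $C$, its worst-case factor is $(1+o(1))\sqrt{\beta MC}$ (Sections 3, 4).

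**3)** With no bound on the rate, the best worst-case factor over monotone divergences is exactly $M-1$, for every $\beta$ and $M\ge3$ (Sections 3, 4).

## 2 Problem formulation

### 2.1 Fixed-confidence latent bandits

We condition on the patient's context and omit it from the notation. An *instance* has $M$ states, a prior $p_0$ of full support, and finitely many arms. In state $i$, arm $a$ gives independent $\mathcal N(\mu_{a,i},\sigma^2)$ rewards. The model is known. As in Propositions 1 and 2 of Mwai et al. (2023), each state has a unique best arm, and different states have different best arms.

Let $p_t$ be the posterior after $t$ trials. Their stopping rule becomes
$$\tau=\min\{t:\max_i p_t(i)\ge1-\delta\}.$$
Its error probability in state $s$ is at most $\delta/p_0(s)$. Rescaling $\delta$ makes it $\delta$-PAC in every state and changes none of our limits. Write $L=\log(1/\delta)$.

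Fix the true state $s$, and call the other $m=M-1$ states *alternatives*. Write
$$d_a(i,j)=\frac{(\mu_{a,i}-\mu_{a,j})^2}{2\sigma^2},\qquad d_{aj}=d_a(s,j),\qquad Y_j(t)=\log\frac{p_t(s)}{p_t(j)}.$$
Playing $a$ adds an $\mathcal N(d_{aj},2d_{aj})$ variable to $Y_j$. The optimal information rate is
$$C^*=\max_{\omega}\min_{j\ne s}\sum_a\omega_ad_{aj}=\min_q\max_a\sum_{j\ne s}q_jd_{aj},\tag{1}$$
where $\omega$ and $q$ are probability vectors. The best possible expected stopping time is $(1+o(1))L/C^*$ (Chernoff, 1959; Nitinawarat et al., 2013). We therefore measure a sampling rule by its *ratio*
$$\rho=C^*\limsup_{\delta\to0}\frac{\mathbb E_s[\tau]}{L}.$$
All our lower bounds also hold with $\liminf$.

### 2.2 Divergence explorers

A *divergence* is a function $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *monotone* if it is nondecreasing. Between Gaussians of equal variance, the Hellinger, total variation, $\chi^2$, Jensen–Shannon and Rényi divergences are all monotone functions of KL.

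In round $t=0,1,\dots$, the *$(\phi,\beta)$-explorer* draws $s_t\sim p_t$ and plays
$$a_t\in\arg\max_a\sum_jp_t(j)^\beta\,\phi\big(d_a(s_t,j)\big).$$
Ties are broken in any way that does not depend on $\delta$. We write KL for $\phi(d)=d$, so the Divergence Explorer is the $(\mathrm{KL},1)$-explorer.

Let $R_{\phi,\beta}(M,C)$ be the supremum of $\rho$ over instances with at most $M$ states and true states with $C^*\le C$.

## 3 Lower bounds on stopping time

Give alternative $j$ the *weight* $w_j=e^{-\beta Y_j}$. A round is *greedy* if its arm maximizes $\sum_{j\ne s}w_j\phi(d_{aj})$. Every round with $s_t=s$ is greedy, and the other rounds are rare.

**Lemma 1.** *For each instance and explorer there are $K,\kappa>0$ such that $\mathbb E_s[1-p_t(s)]\le Ke^{-\kappa t}$. Hence the expected number of non-greedy rounds is finite, and $\mathbb E_s[\tau]=O(L)$.*

A *greedy process* is any non-anticipating choice of arms that is greedy in every round, started from any vector $Y(0)$. For a lower bound, it suffices to show that such processes seldom play the efficient arms.

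**Lemma 2.** *Let $J$ be a set of alternatives and $\mathcal U$ a set of arms. Suppose the average of $d_{aj}$ over $j\in J$ is at most $v$ for $a\notin\mathcal U$, and at most $V$ for $a\in\mathcal U$. Let $N(t)$ count the plays of $\mathcal U$ in the first $t$ rounds. Suppose every greedy process has $\limsup_t\mathbb E_sN(t)/t\le f$, where $f>0$.*

*Then any sampling rule that does not depend on $\delta$, and has finitely many non-greedy rounds in expectation, satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_s[\tau]}{L}\ge\frac{1-\lambda}{v+Vf/\lambda}\qquad\text{for all }\lambda\in(0,1).$$

Our examples use the fact that testing alternatives one at a time spreads out their log-likelihoods. The *leader process* has $b$ particles $y_1,\dots,y_b$ on the line. At each step the lowest particle, called the *leader*, receives an independent $\mathcal N(h,2\beta h)$ increment.

**Lemma 3.** *Let $M$ be large, $\varepsilon\in(0,1/4]$, $1/M\le\beta\le1$, $h\ge1$, $b\le M$ and $\nu:=b/h\ge30\varepsilon^{-2}\log M$. Call a configuration crowded if*
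$$\sum_je^{-(y_j-\min_iy_i)}\ge(1+4\varepsilon)\nu.$$
*From any start, the expected number of crowded configurations among the first $T$ is at most $TM^{-9}+M^5$.*

The lemmas are proved in Appendix A.1. We can now state the main result.

**Proposition 1.** *There are absolute constants $c,M_0>0$ with the following property. Let $M\ge M_0$ and $\beta,C\in(0,1]$ satisfy $\beta MC\ge\log^5M$. Then there is one instance, with at most $M$ states and $C^*\le C$, on which every $(\phi,\beta)$-explorer has*
$$\rho\ge c\,\frac{\sqrt{\beta MC}}{\log M}.$$
*For $\beta=1$, the same bound holds on this instance for the rule that maximizes the mutual information between the state and the next reward. It also holds for the Box–Hill rule, which maximizes $\sum_{i,j}p_t(i)p_t(j)d_a(i,j)$.*

**Proof summary.** Each arm tests a set of alternatives at one common divergence, so a greedy round picks the heaviest set. The alternatives form long rows, and testing whole rows is efficient. The instance also offers tests of $O(\log M)$ states from different rows. By Lemma 3, a row usually weighs only $O(\log M)$ times as much as its heaviest state. A potential argument then shows that the small tests are nearly always heavier. One extra state per row prevents a row from staying crowded forever. See Appendix A.2.

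**Remark 1.** The instance does not depend on $\phi$. The bound therefore applies even to a divergence tuned with full knowledge of the model.

For KL, a different instance removes the logarithm and gives the exact constant.

**Proposition 2.** *Fix $\beta\in(0,1]$ and $C>0$. As $M\to\infty$,*
$$R_{\mathrm{KL},\beta}(M,C)\ge(1-o(1))\sqrt{\beta MC}.$$
*Instances with $O(M)$ arms suffice.*

**Proof summary.** One arm gives evidence $C$ against almost all alternatives. The others give evidence about $\sqrt{MC/\beta}$ against one alternative each. By Lemma 3, this is just enough for the explorer to prefer them. See Appendix A.3.

**Proposition 3.** *For every $M\ge3$, $\beta\in(0,1]$ and monotone $\phi$, we have $R_{\phi,\beta}(M,\infty)\ge M-1$. If $\phi$ is also bounded, then $R_{\phi,\beta}(M,\infty)=\infty$.*

**Proof summary.** With strong signals, one alternative carries nearly all the weight. An unbounded divergence tests it alone, although a slightly weaker arm tests all alternatives together. A bounded divergence can instead be trapped on a weak arm that tests them all. See Appendix A.4.

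## 4 Upper bound on the expected stopping time of the KL explorer

The original choice of divergence matches these lower bounds, up to the logarithm in Proposition 1.

**Proposition 4.** *On every instance with at most $M$ states, $M\ge3$, the $(\mathrm{KL},\beta)$-explorer satisfies, for every $\varepsilon\in(0,1]$,*
$$\rho\le\min\Big\{M-1,\ e^{\varepsilon}\Big(\frac{\log M}{\varepsilon}+\sqrt{\beta MC^*}\Big)\Big\}.$$
*If $\beta<1$, it also satisfies $\rho\le\frac1{1-\beta}+\sqrt{\beta MC^*}$.*

**Proof summary.** An alternative stops influencing the choice of arm once about $L$ nats have been collected against it. This limits the number of rounds with large divergences. Rounds with small divergences raise a soft minimum of the $Y_j$. Cauchy–Schwarz combines the two constraints. See Appendix A.5.

**Corollary 1.**

*(a) Under the conditions of Proposition 1,*
$$c\,\frac{\sqrt{\beta MC}}{\log M}\le\inf_\phi R_{\phi,\beta}(M,C)\le R_{\mathrm{KL},\beta}(M,C)\le2e\sqrt{\beta MC}.$$

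*(b) For fixed $\beta\in(0,1]$ and $C>0$, $R_{\mathrm{KL},\beta}(M,C)=(1+o(1))\sqrt{\beta MC}$ as $M\to\infty$.*

*(c) For $M\ge3$ and $\beta\in(0,1]$, the minimum of $R_{\phi,\beta}(M,\infty)$ over monotone $\phi$ equals $M-1$, and KL attains it.*

**Remark 2.** Tempering does help. For $C=1$, taking $\beta=1/M$ with KL keeps the worst-case ratio bounded as $M$ grows. By Proposition 1, no divergence achieves this with $\beta\ge\log^5M/M$.

## 5 Related work

The rate (1) is due to Chernoff (1959). Nitinawarat et al. (2013) attain it when each pair of states is separated by some arm. The LLPT Explorer follows the tracking approach of Garivier and Kaufmann (2016). Peng and Cheng (2026) study the additive gap between the optimal stopping time and $L/C^*$. Our results concern the leading factor for myopic rules.

Myopic design goes back to Lindley (1956) and Box and Hill (1967). Meeter et al. (1970) compare the Box–Hill and Chernoff procedures through examples. Golovin et al. (2010) show that posterior-based myopic rules can be far from optimal in equivalence class determination, where repeating a test gives no new information. Here arms can be repeated with fresh noise, and the loss persists as $\delta\to0$ on a fixed instance.

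The closest work is by Kartik, Nayyar and Mitra. Their 2018 paper proposes the rule that the Divergence Explorer follows when $s_t=s$. They conjecture that it is asymptotically optimal for finite observation alphabets, and show numerically that the rule of Naghshvar and Javidi (2012) can fail. Propositions 1–3 refute the Gaussian stopping-time analogue of that conjecture.

Their 2019 paper proves fixed-horizon optimality of a tempered rule whose exponent tends to zero with the horizon. For Gaussian rewards, its score corresponds to $\phi(d)=1-e^{-\beta(1-\beta)d}$. The soft-minimum potential in Proposition 4 follows that work and the multiplicative-weights analysis of Freund and Schapire (1999). We combine it with a count of the evidence collected against each alternative, which removes any dependence on the largest divergence.

## 6 Discussion & conclusion

In the Gaussian model with distinct best arms, the Divergence Explorer is asymptotically within a factor $M-1$ of optimal. At rates of at most one nat per trial, it is within $(1+o(1))\sqrt M$. Both factors are sharp. No other monotone divergence improves the first, and no divergence improves the second by more than $O(\log M)$.

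These are worst-case limits, so they do not conflict with the good performance observed on the six-state Alzheimer's simulator. Our instances contain large individual divergences even when $C^*\le1$. Appendix A.5 shows that a polynomial loss requires this. The instance of Proposition 1 has $M^{O(\log M)}$ arms, and we have not optimized its constants.

Two questions remain open: whether the logarithmic gap in Corollary 1(a) is real, and which divergence is best when $C>1$ grows with $M$.

# Appendix

## A Proofs

Sampling rules are continued beyond $\tau$. Probabilities are taken under state $s$, except in the proof of Lemma 1. We write $x^-=\max(-x,0)$.

### A.1 Preliminary lemmas

**Proof of Lemma 1.** Draw the state from $p_0$, and let $H_t=\sum_{i\ne j}\sqrt{p_t(i)p_t(j)}$. When arm $a$ is played, term $(i,j)$ is multiplied in conditional expectation by the Hellinger affinity $e^{-d_a(i,j)/4}\le1$.

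Let $i$ and $i'$ be the most and second most probable states. Let $\phi_{\min}$ and $\phi_{\max}$ be the extreme nonzero values of $\phi$ that occur in the instance. With probability at least $1/M$ we have $s_t=i$. Some arm separates $i$ from $i'$, so the chosen arm then has score at least $\phi_{\min}p_t(i')^\beta$. It therefore separates $i$ from some $j$ with
$$p_t(j)^\beta\ge\frac{\phi_{\min}}{M\phi_{\max}}\,p_t(i')^\beta.$$

Since $H_t\le M^2\sqrt{p_t(i)p_t(i')}$, term $(i,j)$ is at least a fixed fraction of $H_t$. Hence $\mathbb EH_{t+1}\le e^{-\kappa}\mathbb EH_t$ for some $\kappa>0$. The first claim follows from
$$p_0(s)\,\mathbb E_s[1-p_t(s)]=\mathbb E[p_t(s)(1-p_t(s))]\le\mathbb EH_t.$$
For the other claims, use $\mathbb P_s(s_t\ne s)\le Ke^{-\kappa t}$ and $\mathbb P_s(\tau>t)\le Ke^{-\kappa t}/\delta$. ∎

**Proof of Lemma 2.** Modify the rule so that, from round $t_0$ on, every non-greedy choice is replaced by a greedy one. Given the history at $t_0$, the modified rule is a greedy process. Since $N(t)/t\le1$, the reverse Fatou lemma gives $\limsup_t\mathbb EN(t)/t\le f$ for the modified rule. The probability that the two rules ever differ tends to $0$ as $t_0\to\infty$. So the same bound holds for the original rule.

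Fix $\varepsilon\in(0,1)$ and let $t=\lfloor(1-\varepsilon)L/(v+Vf/\lambda)\rfloor$. Let $\bar Y$ be the average of $Y_j$ over $J$. Its martingale part has variance $O(t)$, so Doob's inequality gives
$$\max_{u\le t}\bar Y(u)\le vt+VN(t)+O_{\mathbb P}(\sqrt t).$$
By Markov's inequality, $N(t)\le ft/\lambda$ with probability at least $1-\lambda-o(1)$. So with probability at least $1-\lambda-o(1)$, the maximum is below $L-1$.

Stopping in favor of $s$ requires $\bar Y\ge\log\frac{1-\delta}\delta\ge L-1$. Stopping in favor of another state has probability at most $\delta/p_0(s)$. Thus $\mathbb P(\tau>t)\ge1-\lambda-o(1)$. Let $\varepsilon\to0$. ∎

**Proof of Lemma 3.** Generate each particle's increments in advance. The positions $y_j(n)$ after $n$ increments then form independent random walks.

The density of a sum of $n$ increments at $x$ is
$$\psi_x(n)=(4\pi\beta hn)^{-1/2}\exp\Big(-\frac{(x-nh)^2}{4\beta hn}\Big).$$
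It is unimodal in real $n>0$, because $n^2\,\partial_n\log\psi_x(n)$ is decreasing. Its integral over $n>0$ is the Green function of Brownian motion with drift $h$, which is at most $1/h$. Hence, for every integer $n_0\ge1$,
$$\sum_{n\ge n_0}\psi_x(n)\le\frac1h+(4\pi\beta hn_0)^{-1/2}.\tag{2}$$

Take $n_0=\lceil h/(\beta\varepsilon^2)\rceil\le M^2$, and call $y_j(n)$ *young* if $n<n_0$. Each of the first $T$ configurations has a leader $y_i(n)$ with $n<T$, and different steps give different pairs $(i,n)$.

*Young particles.* There are at most $M^3$ young points. Apply (2) with $1$ in place of $n_0$. An interval of length $\log M$ ending at a given young point then contains, in expectation, at most
$$M\big(1+(1+\sqrt M)\log M\big)\le M^2$$
points of the other walks. So in expectation at most $M^5$ configurations have a young non-leader within $\log M$ of the leader. In every other configuration, the leader and the young particles together contribute at most $2$ to the sum in the lemma.

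*Other particles.* Fix $(i,n)$ and condition on $\theta=y_i(n)$. For $j\ne i$, let
$$U_j=\sup_{n'\ge n_0}e^{\theta-y_j(n')}\,\mathbf 1\{y_j(n')\ge\theta\}.$$
These variables are independent and lie in $[0,1]$. By (2), each has mean at most $(1+\varepsilon)/h$. A crowded configuration with leader $(i,n)$ that was not counted above requires
$$\sum_{j\ne i}U_j\ge(1+4\varepsilon)\nu-2\ge(1+\varepsilon)^2\nu.$$
By the multiplicative Chernoff bound, this has probability at most $e^{-\varepsilon^2\nu/3}\le M^{-10}$. Sum over the at most $MT$ pairs $(i,n)$. ∎

**Specifying instances.** Below, we specify arms by their divergences $d_{aj}$ and set
$$\mu_{a,s}=o_a,\qquad\mu_{a,j}=o_a+\sigma\sqrt{2d_{aj}}.$$
Playing $a$ then adds $d_{aj}+\sqrt{2d_{aj}}\,\xi$ to $Y_j$, with one standard normal $\xi$ shared by all $j$. Unspecified divergences are zero.

In each example, every alternative $j$ has a *private arm*, whose divergence is positive only for $j$. Give these arms offset $o_a=0$. Add an uninformative arm with a small positive offset, and give all remaining arms a very negative offset. Then the private arm of $j$ is best in state $j$, and the uninformative arm is best in state $s$. So best arms are distinct. The uninformative arm is never greedy. We use the uniform prior.

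### A.2 Proof of Proposition 1

**The instance.** Set
$$\nu=\lceil480\log M\rceil,\qquad k=4\nu,\qquad h=\Big\lfloor\frac{\sqrt{\beta MC}}{6\nu}\Big\rfloor,$$
$$b=\nu h,\qquad r=\Big\lceil\frac{4kh}{\beta C}\Big\rceil,\qquad D=\frac h\beta.$$
For large $M$, we have $h\ge36\log M$, $\beta\ge1/M$, $r\ge4kh$ and $r(b+1)+1\le M$.

The alternatives form $r$ rows of $b$ states each, together with one *guard* $g_i$ for each row $i$. Guards do not belong to the rows. Each arm is a set of alternatives and has divergence $D$ on that set. The sets are:

- *row arms:* each whole row;
- *transversal arms:* any $k$ states from $k$ different rows;
- *guard arms:* $\{g_i,j\}$ for any $j$ in row $i$;
- *private arms:* all singletons.

Mixing uniformly over the row arms and one guard arm per row shows that $C^*\ge D/(2r)$. Taking $q$ uniform on the guards in (1) shows that $C^*\le D/r\le C$.

**The greedy dynamics.** For every $\phi$, a greedy round picks a set of largest total weight. It multiplies the weights in that set by $e^{-X}$, for a fresh $X\sim\mathcal N(h,2\beta h)$. Singletons are never picked, since each lies inside a guard arm.

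We have $\mathbb P(X\ge1)\ge1/2$. Since $\log(1+z)\le\sqrt z$,
$$\mathbb EX^-\le\eta:=\mathbb E\log(1+e^{-X})\le\mathbb Ee^{-X/2}\le e^{-h/4}\le M^{-9}.\tag{3}$$

Let $W_i$ be the total weight of row $i$, and let $\ell_i$ be the largest weight in that row. A *tick* of row $i$ is a round whose arm is a transversal or guard arm meeting that row. A tick moves a heaviest state of the row, and a row arm translates the whole row.

The arm is chosen before $X$ is drawn. So, up to translation, the positions $\beta Y_j$ in row $i$ follow the leader process from tick to tick. Lemma 3 applies with $\varepsilon=1/4$, and the row is crowded when $W_i\ge2\nu\ell_i$.

Fix a greedy process. Let $N(t)=N_{\rm u}(t)+N_{\rm c}(t)$ count its plays of row arms, split according to whether the row is uncrowded or crowded. The $O(1)$ terms below may depend on the instance and the start, but not on $t$.

**Step 1: uncrowded rows.** Let $S$ be the sum of the $k$ largest $\ell_i$. This is the weight of the best transversal arm. If an uncrowded row $i$ is played, then
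$$S\le W_i<k\ell_i/2.$$
Thus $\ell_i>2S/k$. The $k$th and $(k+1)$th largest of $\ell_1,\dots,\ell_r$ are at most $S/k<\ell_i/2$. So row $i$ contributes to $S$, and if $X\ge1$, the new value of $S$ is at most
$$S-\ell_i/2\le S(1-1/k).$$
In that case $-\log S$ rises by at least $1/k$. In any round, it falls by at most $X^-$.

On the other hand, $-\log S$ is at most the average of $\beta Y_j$ over the $rb$ row states. This average has drift $h/r$ under a row arm, and drift at most $hk/(rb)$ under any other arm. Therefore
$$\frac{\mathbb EN_{\rm u}(t)}{2k}-\eta t\le\frac{hk}{rb}\,t+\frac hr\,\mathbb EN(t)+O(1).$$
Since $r\ge4kh$,
$$\mathbb EN_{\rm u}(t)\le\Big(\frac k{2b}+2k\eta\Big)t+\frac12\,\mathbb EN(t)+O(1).\tag{4}$$

**Step 2: crowded rows.** Fix a row $i$, and define
$$G=\log(W_i/w_{g_i}),\qquad\Gamma=\log(e^{2h}+e^G).$$
The row arm is played only if it weighs at least as much as the guard arms, which requires $G\ge0$. We count separately its plays with $G>2h$ and with $G\in[0,2h]$.

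A guard arm of row $i$ is played only if $w_{g_i}\ge W_i-\ell_i$. The new value $G'$ then satisfies
$$e^{G'}=\frac{(W_i-\ell_i)e^X+\ell_i}{w_{g_i}}\le e^X+e^G.$$
So $\Gamma$ rises by at most $\log(1+e^{X-2h})$. This has mean $\eta$, because $2h-X$ has the law of $X$. Every other greedy arm leaves $w_{g_i}$ unchanged and raises $\Gamma$ by at most $X^-$.

If the row arm is played with $G>2h$, and $X\ge1$, then $\Gamma$ falls by at least $\log\frac2{1+e^{-1}}>\frac13$. Since $\Gamma$ is bounded below, the expected number of plays of this row arm with $G>2h$ is at most $6\eta t+O(1)$.

Between consecutive ticks of row $i$, the value of $G$ changes only when the row arm is played, and then it decreases by $X$. Condition on the history at the start of such an interval. By (3), the expected number of plays in the interval with $G\in[0,2h]$ is at most
$$\sum_{n\ge0}\mathbb P(X_1+\dots+X_n\le2h)\le4+\sum_{n\ge4}e^{h-nh/4}\le6.$$
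Whether the row is crowded is determined at the start of the interval. At most $t$ intervals meet the first $t$ rounds, so Lemma 3 bounds the expected number of crowded ones by $tM^{-9}+M^5$. Summing over rows gives
$$\mathbb EN_{\rm c}(t)\le6r(\eta+M^{-9})\,t+O(1).\tag{5}$$

**Step 3: the ratio.** Combining (3)–(5),
$$\limsup_t\frac{\mathbb EN(t)}t\le\frac kb+(4k+24r)M^{-9}\le\frac{2k}b.$$
Apply Lemmas 1 and 2 with $J$ the row states, $\mathcal U$ the row arms, $v=Dk/(rb)$, $V=D/r$ and $\lambda=1/2$. This gives
$$\rho\ge\frac D{2r}\cdot\frac{rb}{10Dk}=\frac h{80},$$
which is the claimed bound.

**Step 4: mutual information and Box–Hill.** Let $\beta=1$, and let $x$ be the posterior mass of an arm's set. The Box–Hill score is $2Dx(1-x)$. The mutual information is that of a fixed binary-input Gaussian channel, so it is strictly concave in $x$ and symmetric about $1/2$. Both rules therefore maximize $\min(x,1-x)$. In particular, they are greedy whenever $p_t(s)\ge1/2$.

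Let $i$ and $i'$ be the most and second most probable states. At least one of them is an alternative, and its singleton has $\min(x,1-x)\ge p_t(i')$. So the chosen arm separates $i$ from some state of probability at least $p_t(i')/M$. The contraction in the proof of Lemma 1 now applies and gives $\sum_t\mathbb P(p_t(s)<1/2)<\infty$. Lemma 2 yields the same bound as in Step 3. ∎

### A.3 Proof of Proposition 2

**The instance.** Fix $\varepsilon\in(0,1/4]$. Implicit constants may depend on $\varepsilon$, $\beta$ and $C$. Set
$$b=M-2,\qquad D=\sqrt{(1+4\varepsilon)bC/\beta},\qquad h=\beta D,\qquad\nu=b/h.$$
Then $h$ and $\nu$ are of order $\sqrt M$, and $D/C=(1+4\varepsilon)\nu$. The alternatives are one row of $b$ states and one guard $g$. The arms are:

- $U$, with divergence $C$ on the whole row;
- $A_j$ for each row state $j$, with divergence $D$ on $j$;
- $B_j$ for each row state $j$, with divergence $(1-M^{-24})D$ on $j$ and $C/\varepsilon$ on $g$;
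- a private arm with divergence $C/\varepsilon$ on $g$, which is never greedy.

Mixing $U$ and $B_1$ in proportions $1:\varepsilon$ gives $C^*\ge C/(1+\varepsilon)$. Taking $q$ uniform on the row gives $C^*\le\max(C,D/b)=C$ for large $M$.

Let $W$ and $\ell$ be the total and largest weights in the row, and let $G=\log(W/w_g)$. Comparing scores gives two facts about a greedy process:

- It plays $U$ only if $CW\ge D\ell$ and $CW\ge Cw_g/\varepsilon$. Then the row is crowded and $G\ge0$.
- It plays some $B_j$ only if $Cw_g/\varepsilon\ge M^{-24}D\ell$. Since $\ell\ge W/b$, this forces $G\le O(\log M)\le M/2$.

**Crowding is rare.** Call a play of some $A_j$ or $B_j$ a tick. Each tick moves the leader, and $U$ translates the row. The conditional law of the increment $X$ of $\beta Y_j$ at a tick is within $O(M^{-24}\sqrt D)\le M^{-23}$ of $\mathcal N(h,2\beta h)$ in total variation.

A block of $T=M^{14}$ ticks can therefore be coupled with the leader process, with failure probability at most $M^{-9}$. By Lemma 3, each block contains at most $3TM^{-9}$ crowded configurations in expectation, whatever its start.

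**Plays of $U$ are rare.** Between ticks, $G$ is a Gaussian random walk with fixed variance and drift $-\beta C$. It visits $[0,M]$ an expected $O(M)$ times. So plays of $U$ with $G\le M$ have expected long-run frequency $O(M^{-8})$.

For the plays with $G>M$, let $\Gamma=\log(e^M+e^G)$. A play of $A_j$ raises $\Gamma$ by at most $X^-$. A play of $B_j$ raises it by at most $X^-+e^{X_g-M/2}$, where $X_g$ is the increment of $\beta Y_g$. Both bounds have mean $O(M^{-9})$.

A play of $U$ changes $\Gamma$ by $\log(1-x+xZ)$. Here $x=e^{G-\Gamma}$, and $Z$ is a nondegenerate lognormal variable with $\mathbb EZ\le1$, whose law depends only on $\beta$ and $C$. By Jensen's inequality, the mean change is at most $0$. By strict concavity and continuity, it is at most a negative constant for $x\in[1/2,1]$, which covers $G>M$. Since $\Gamma$ is bounded below, plays of $U$ with $G>M$ have expected long-run frequency $O(M^{-9})$.

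**The ratio.** Apply Lemma 2 with $J$ the row, $\mathcal U=\{U\}$, $v=D/b$, $V=C$, $f=M^{-7}$ and $\lambda=\varepsilon$:
$$\rho\ge\frac{C}{1+\varepsilon}\cdot\frac{(1-\varepsilon-o(1))\,b}{D}=\frac{1-\varepsilon-o(1)}{(1+\varepsilon)\sqrt{1+4\varepsilon}}\sqrt{\beta bC}.$$
Let $M\to\infty$ and then $\varepsilon\to0$. ∎

### A.4 Proof of Proposition 3

Label the alternatives $1,\dots,m$, where $m\ge2$. Give each a private arm of divergence $D$. We add one further arm $U$.

**Unbounded $\phi$.** Fix $\varepsilon\in(0,1/2)$. There are arbitrarily large $D$ with
$$\phi(D)>(1+1/D)\,\phi\big((1-\varepsilon)D\big).\tag{6}$$
Otherwise $\phi$ would be bounded along $D_n=(1-\varepsilon)^{-n}$, because $\prod_n(1+1/D_n)<\infty$, and hence bounded everywhere by monotonicity.

Take such a $D$, and set $d_{Uj}=(1-\varepsilon-\varepsilon j/m)D$. Then $C^*\ge(1-2\varepsilon)D$.

Call two alternatives *close* if $\beta|Y_i-Y_j|\le\log(mD)$. If no two are close, the total weight is at most $1+1/D$ times the largest weight. By (6), $U$ is then not greedy.

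Call a round *unlucky* if it changes some difference $Y_i-Y_j$ and leaves that pair close. Every such change is Gaussian with standard deviation at least $\varepsilon\sqrt D/(2m)$. So each round is unlucky with conditional probability at most $f=O(\log D/\sqrt D)$, for fixed $m$, $\beta$ and $\varepsilon$.

Suppose a greedy process plays $U$ in rounds $t<t'$. Some pair is close at $t'$. Since $U$ changes every difference, that pair last changed in a round of $[t,t')$, and that round was unlucky. Hence $\mathbb EN(t)\le1+ft$, where $N$ counts plays of $U$. Lemma 2, with $J$ all alternatives, $v=D/m$, $V=D$ and $\lambda=\varepsilon$, gives
$$\rho\ge\frac{(1-2\varepsilon)(1-\varepsilon)}{1/m+f/\varepsilon}.$$
Let $D\to\infty$ and then $\varepsilon\to0$.

**Bounded $\phi$.** Choose $d_0$ with $2\phi(d_0)>\sup\phi$, and set $d_{Uj}=d_0$ for all $j$. As long as only $U$ has been played, the alternatives have equal weights, so $U$ is the unique greedy arm.

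The explorer thus plays $U$ forever with probability at least $\theta=\mathbb E\prod_{t\ge0}p_t(s)$, where the posterior is computed under repeated play of $U$. Under that play, $1-p_t(s)$ decays exponentially almost surely, so $\theta>0$. Also, $\theta$ does not depend on $D$.

On this event $\tau/L\to1/d_0$. Since $C^*\ge D/m$, Fatou's lemma gives $\rho\ge\theta D/(md_0)$. Let $D\to\infty$. ∎

### A.5 Proof of Proposition 4

Let $m\le M-1$ be the number of alternatives, let $q_j=w_j/\sum_{i\ne s}w_i$, and let $d_{\max}$ be the largest divergence. Fix $\alpha\in(0,1)$. Call $j$ *relevant* in round $t$ if $q_j\ge\alpha C^*/(md_{\max})$, and define
$$\Delta_t=\sum_{j\text{ relevant}}d_{a_tj}.$$
By (1), every greedy round satisfies
$$\Delta_t\ge\sum_{j\text{ relevant}}q_jd_{a_tj}\ge(1-\alpha)C^*.\tag{7}$$
Let $n$ be the expected number of greedy rounds before $\tau$. By Lemma 1, $n=\mathbb E\tau-O(1)$. Implicit constants here do not depend on $\delta$.

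**Step 1: total evidence.** For $t<\tau$ we have $\sum_je^{-Y_j(t)}>\delta$, so $\min_jY_j(t)\le L+\log m$. Every relevant $j$ therefore has $Y_j(t)\le L+O(1)$.

Let $I_j(t)=\sum_{t'<t}d_{a_{t'}j}$. The process
$$\exp\big(\alpha[(1-\alpha)I_j(t)-Y_j(t)+Y_j(0)]\big)$$
is a nonnegative martingale of mean $1$. By Ville's inequality, the supremum over $t$ of the square bracket has mean at most $1/\alpha$. Use this at the last round before $\tau$ in which $j$ is relevant, and sum over $j$:
$$\mathbb E\sum_{t<\tau}\Delta_t\le\frac{mL}{1-\alpha}+O(1).\tag{8}$$
Together, (7) and (8) give $\rho\le m/(1-\alpha)^2$. Hence $\rho\le M-1$.

**Step 2: a soft minimum.** Choose $\gamma\in(0,1)$ with $\gamma\le\beta$, and set
$$u=\gamma(1-\gamma),\qquad A=m^{1-\gamma/\beta},\qquad\Psi_t=-\log\sum_je^{-\gamma Y_j(t)}.$$
The probability vector $\pi_j\propto e^{-\gamma Y_j}$ satisfies
$$\pi_j=\frac{q_j^{\gamma/\beta}}{\sum_iq_i^{\gamma/\beta}}\ge\frac{q_j}A.$$
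Condition on the past and on $a_t$. By Jensen's inequality, the mean of $\Psi_{t+1}-\Psi_t$ is at least
$$-\log\sum_j\pi_je^{-ud_{a_tj}}\ge\sum_j\pi_j\big(1-e^{-ud_{a_tj}}\big)\ge\sum_j\pi_j\frac{ud_{a_tj}}{1+ud_{a_tj}}.\tag{9}$$
This is always nonnegative. By (7), in a greedy round it is at least
$$\frac{u(1-\alpha)C^*}{A(1+u\Delta_t)}.$$

Before $\tau$ we have $\Psi_t\le\gamma(L+\log m)$. The increments of $\Psi$ have bounded conditional second moments. So the last increment has mean absolute value $O(\sqrt{\mathbb E\tau})=O(\sqrt L)$, and optional stopping gives
$$\mathbb E\sum_{t<\tau,\ t\text{ greedy}}\frac1{1+u\Delta_t}\le\frac{A\gamma L}{u(1-\alpha)C^*}+o(L).\tag{10}$$

**Step 3: combining the bounds.** By Cauchy–Schwarz, (8) and (10),
$$n^2\le\Big(\frac{A\gamma L}{u(1-\alpha)C^*}+o(L)\Big)\Big(n+\frac{umL}{1-\alpha}+O(1)\Big).$$
Multiply by $(C^*/L)^2$, let $\delta\to0$, and then let $\alpha\to0$. This gives $\rho^2\le A\rho/(1-\gamma)+A\gamma mC^*$, and therefore
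$$\rho\le\frac A{1-\gamma}+\sqrt{A\gamma mC^*}.$$

If $\beta<1$, take $\gamma=\beta$, so that $A=1$. For any $\beta$, take $\gamma=\beta(1-\varepsilon/\log M)$, so that $A\le e^\varepsilon$ and $1-\gamma\ge\varepsilon/\log M$. These choices give the two remaining bounds. ∎

Bounding the denominators in (9) by $1+ud_{\max}$ instead gives $\rho\le e(\log M+\beta d_{\max})$. So the KL explorer can lose a polynomial factor only if some divergence is polynomially large, as stated in Section 6.
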